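\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Satisfaction Margins for Target Profits without Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A provider with $L$ fixed qualities wants prices that earn target profits and make each quality the best choice on a whole interval of user demands. The half-length of this interval is the satisfaction margin. Ganesan gave a sufficient condition for such prices under single crossing. We determine how far that result can be improved and extended, when the intervals may appear in any order. Suppose the demands fill a range of length $\Delta$ and every user can afford the target prices. If the difference between the budgets for any two qualities takes each value at most $r$ times, the best common margin that can be guaranteed is exactly $\Delta/(2\lambda_r(L))$, where $\lambda_r$ is the Davenport--Schinzel function. For piecewise linear budgets the best guarantee has order $\Delta/L$ with two pieces, and order $\Delta/(L\alpha(L))$ with any fixed number of pieces from three on. Here $\alpha$ is the inverse Ackermann function. The last result rests on a strengthening of the Wiernik--Sharir theorem: we construct $n$ line segments whose lower envelope changes between every two of $\Omega(n\alpha(n))$ consecutive integers.
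\end{abstract}

\noindent\textbf{Key words:} Target profits, satisfaction margin, single crossing, Davenport--Schinzel sequences, lower envelopes.

\section{Introduction}\label{intro}

A seller who does not know the distribution of user demands cannot maximize expected profit. It can still ask for a menu in which each quality earns a set profit and attracts every user whose demand is close to some nominal value. Ganesan~\cite{gan} formalized this as the problem of achieving a \emph{profit-satisfaction margin}. He showed how to compute such a menu when the demand range is long enough and the user budgets satisfy the single crossing condition.

We ask how long the range really has to be, and what remains when single crossing fails. Users who prefer a given quality may then form many short intervals, and only one of these counts towards the margin. The problem is to find out how much of this fragmentation survives the best choice of prices.

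\subsection*{Related Work}
The model is a variant of the monopolist problem of Mussa and Rosen~\cite{mussa}. Screening without single crossing is studied in~\cite{araujo,schott} and recently in~\cite{apv}. Those papers maximize expected profit for a known type distribution. For the margin problem we know of no bound beyond Theorem~2 of~\cite{gan}.

Prices can give the set of buyers of each item a prescribed \emph{measure}, as is well known in semi-discrete optimal transport~\cite{aha,geiss}. Sober\'on and Yu~\cite{sob} apply the KKM lemma to the weights of a power diagram, and our existence proof uses the same device. Akopyan and Karasev~\cite{ak} bound from below the sum of the inradii of the cells in a partition defined by affine functions. The cells there are convex, whereas ours are disconnected.

Davenport--Schinzel sequences~\cite{ds,sa} describe the envelopes of functions with few crossings. Sharp bounds on their length are due to Hart and Sharir~\cite{hs} for order three and to Pettie~\cite{pet} in general, after a long line of work surveyed there. Every such sequence is the envelope sequence of suitable functions~\cite{sa}. We need this with the crossing bound holding for all vertical translates. Wiernik and Sharir~\cite{ws} proved that the lower envelope of $n$ segments can have $\Omega(n\alpha(n))$ pieces, and Shor simplified the construction (see~\cite{sa}). Their theorem does not control the lengths of the pieces, so it gives no bound on margins. Like them we use an Ackermann-type recursion that extends old segments. The random walk by which we obtain even spacing appears to be new in this setting.

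\subsection*{Our contributions}
Theorem~\ref{thm_cross} gives the exact length of demand range needed, in the worst case over budgets with $r$ crossings, for any vector of margins. The case $r=1$ is elementary and contains Theorem~2 of~\cite{gan}. In the design example of~\cite{gan} it yields the exact achievable region, whose two intercepts are larger by a factor of at least $L$.

The extremal budgets in Theorem~\ref{thm_cross} have many parameters, and one might hope that simple budgets always allow a margin of order $\Delta/L$. Theorem~\ref{thm_lin} shows that this holds for budgets with one kink and fails for concave budgets with two kinks. Its proof uses Theorem~\ref{thm_seg}, the evenly spaced version of the Wiernik--Sharir theorem, which is our main construction.

Section~\ref{sec_cross} treats budgets with bounded crossings, and Section~\ref{sec_lin} treats piecewise linear budgets.

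\section{Target profits with bounded crossings}\label{sec_cross}
A provider offers $L\geq 2$ qualities $s_1<\dots<s_L$, and quality $s$ costs $C(s)$ to deliver. Demands lie in $\Theta=[\theta_{low},\theta_{up}]$, which has length $\Delta$. A user with demand $\theta$ has budget $F(\theta,s)$ for quality $s$. We assume that $F$ is continuous and strictly increasing in each variable, and write $v_k(\theta):=F(\theta,s_k)$.

Let $\mathbf b=(b_k)$ be the target profits and $\mathbf m=(m_k)$ the margins, all positive. We call $c_k:=C(s_k)+b_k$ the \emph{target price}. The pair $(\mathbf b,\mathbf m)$ is \emph{achievable} if there are prices $p_k$ and intervals $I_k=[\theta_k-m_k,\theta_k+m_k]\subseteq\Theta$ such that, for all $k,l$ and all $\theta\in I_k$,
\begin{align}
&v_k(\theta)\geq p_k\geq c_k, \tag{IR}\\
&v_k(\theta)-p_k\geq v_l(\theta)-p_l. \tag{IC}
\end{align}
The definition in~\cite{gan} also asks that $p_k$ and $\theta_k$ increase with $k$. The order of the prices always follows from (IC). The order of the $\theta_k$ follows from (IC) under the single crossing condition $F_{\theta s}>0$ assumed there. Without that condition, higher qualities need not go to higher demands, and we impose no order on the $\theta_k$.

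We say that $F$ is \emph{$r$-crossing} if, for all $k\neq l$, the function $v_k-v_l$ takes each real value at most $r$ times on $\Theta$. In other words, at any prices, at most $r$ demands are indifferent between two given qualities. Single crossing budgets are $1$-crossing.

A \emph{Davenport--Schinzel (DS) sequence of order $r$} over $\{1,\dots,L\}$ has no two equal adjacent terms and no alternating subsequence $k,l,k,l,\dots$ of length $r+2$ with $k\ne l$. Its maximum length is denoted by $\lambda_r(L)$. It is known~\cite{ds,hs,pet} that
\begin{equation}\label{lam}
\begin{aligned}
\lambda_1(L)&=L, &\lambda_2(L)&=2L-1,\\
\lambda_3(L)&=\Theta(L\alpha(L)),\quad &\lambda_4(L)&=\Theta(L2^{\alpha(L)}).
\end{aligned}
\end{equation}
Define
\[
W_r(\mathbf m):=\max\Big\{\sum_{t=1}^N 2m_{u_t}\;:\;u_1,\dots,u_N\text{ is a DS sequence of order }r\Big\}.
\]

\begin{Theorem}\label{thm_cross}
Let $r\geq1$ and $W_r=W_r(\mathbf m)$.

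\noindent$(a)$ Suppose $F$ is $r$-crossing, $W_r\leq\Delta$, and $v_k(\theta_{up}-W_r)\geq c_k$ for every $k$. Then $(\mathbf b,\mathbf m)$ is achievable.

\noindent$(b)$ Let $0<W\leq\Delta$ with $W<W_r$, and let $C$ be continuously differentiable. There is a smooth $r$-crossing budget $F$ for which no prices satisfy \emph{(IC)} with all $I_k\subseteq[\theta_{up}-W,\theta_{up}]$. It can be chosen with $F_\theta,F_s,F_{\theta\theta},F_{ss}>0$, with $F_s>C'$, and with $F$ larger than any given constant.
\end{Theorem}

Part $(b)$ shows that $W_r$ cannot be lowered in either hypothesis of $(a)$. If $\Delta<W_r$, take $W=\Delta$; then (IC) alone is infeasible. Otherwise take any $W<W_r$ and the targets $c_k=v_k(\theta_{up}-W)$. Then (IR) forces every $I_k$ into $[\theta_{up}-W,\theta_{up}]$, so these targets are not achievable.

For a common margin $m$ we have $W_r=2m\lambda_r(L)$. So if all users can afford the target prices, the best guaranteed margin is exactly $\Delta/(2\lambda_r(L))$. For unequal margins,
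\[
W_1=2\sum_k m_k\qquad\text{and}\qquad W_2=2\sum_k m_k+2(L-1)\max_k m_k.
\]
The second formula follows from $\lambda_2(L)=2L-1$, by placing the heaviest symbol before, between and after the others. Thus with two crossings a single large margin is paid for $L$ times.

\subsection*{Example}
We first compare with Theorem~2 of~\cite{gan}. Put $\delta_j=\inf_\theta(v_j'-v_{j-1}')>0$. The hypotheses of that theorem include $F_s\geq C'$ and $v_1(\theta_{low})\geq c_1$, and they imply
\[
W_1+\sum_{j\geq2}\frac{b_j-b_{j-1}}{\delta_j}<\Delta,
\]
with all summands positive. At $\theta_*=\theta_{up}-W_1$ we therefore have
\[
v_j(\theta_*)-v_{j-1}(\theta_*)\geq C(s_j)-C(s_{j-1})+\delta_j(\Delta-W_1)\geq c_j-c_{j-1}.
\]
Summing gives $v_k(\theta_*)\geq c_k$, so Theorem~\ref{thm_cross}$(a)$ applies.

The design example in~\cite{gan} has $s_i=i\delta$, $m_i=ms_i$, $b_i=bs_i$, $C(s)=D_cs$ and $F=D_p\theta s$. Take $D_p\theta_{low}=D_c$, as in its numerical illustration. The region obtained there is $4m\Delta(S)L^2+bL/D_p\leq\Delta$, where $\Delta(S)\geq(L-1)\delta$ is the quality range. Theorem~\ref{thm_cross}$(a)$ gives the region
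\[
m\delta L(L+1)+b/D_p\leq\Delta .
\]
This region is exact. By (IC) the intervals are ordered and do not overlap, so $I_1$ starts at or below $\theta_{up}-m\delta L(L+1)$. Condition (IR) at the left end of $I_1$ then gives the displayed inequality. Both intercepts exceed those in~\cite{gan} by a factor of at least $L$.

\subsection*{Proof of Theorem~\ref{thm_cross}}
We start with two lemmas that are also used in Section~\ref{sec_lin}. Let $J=[\theta_*,\theta_{up}]\subseteq\Theta$. Let $A_k$ be the set of $p\in\mathbb R^L$ for which $k$ maximizes $v_l-p_l$ over $l$ throughout some closed interval of length $2m_k$ in $J$.

\begin{Lemma}\label{lem_kkm}
If $A_1\cup\dots\cup A_L$ is dense in $\mathbb R^L$ and $v_k(\theta_*)\geq c_k$ for all $k$, then $(\mathbf b,\mathbf m)$ is achievable.
\end{Lemma}
\noindent\emph{Proof.}
Each $A_k$ is closed, by continuity and compactness, so the $A_k$ cover $\mathbb R^L$. Fix $M>L\max_{k,l,\theta}|v_k(\theta)-v_l(\theta)|$. For $x$ in the standard simplex put $p(x)=-Mx$. If $x_k=0$, then $p_k(x)-p_l(x)\geq M/L$ for some $l$, and so $p(x)\notin A_k$. Hence every $x$ has $p(x)\in A_k$ for some $k$ with $x_k>0$. By the KKM lemma~\cite{kkm}, closed sets that cover the simplex in this way have a common point. This gives prices $p$ satisfying (IC) with all $I_k\subseteq J$.

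Add a constant to all prices so that $\max_l(v_l(\theta_*)-p_l)=0$. Then $p_k\geq v_k(\theta_*)\geq c_k$. On $I_k$ we have $v_k-p_k=\max_l(v_l-p_l)\geq0$, because this maximum increases with $\theta$. So (IR) holds.\qed

\begin{Lemma}\label{lem_rigid}
Let $v_k(\theta)=w_k(\theta)+g(\theta)+\beta_k$ with constants $\beta_k$. Suppose that for no $k$ is $w_k=\max_l w_l$ throughout an interval of length $2m_k$ in $J$. Then no prices satisfy \emph{(IC)} with all $I_k\subseteq J$.
\end{Lemma}
\noindent\emph{Proof.}
Choose $k$ maximizing $p_k-\beta_k$. On $I_k$, condition (IC) gives $w_k-w_l\geq(p_k-\beta_k)-(p_l-\beta_l)\geq0$ for all $l$.\qed

\noindent\emph{Proof of $(a)$.}
Take $\theta_*=\theta_{up}-W_r$ and any $p$. There are finitely many ties among the functions $v_l-p_l$. So $J$ splits into intervals with maximizers $u_1,\dots,u_N$, where $u_t\neq u_{t+1}$. An alternation of length $r+2$ would give $r+1$ ties between two qualities, so this is a DS sequence of order $r$. The lengths of the intervals add up to $W_r\geq\sum_t2m_{u_t}$. Hence for some $t$ the $t$-th interval has length at least $2m_{u_t}$, and Lemma~\ref{lem_kkm} applies.

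\medskip
\noindent\emph{Proof of $(b)$.}
Let $u_1,\dots,u_N$ attain $W_r$. It contains every symbol, since a missing one could be appended. Let $f_k$ be the position where $k$ first occurs. For each $t$ rank the symbols by a bijection $\pi_t$ onto $\{1,\dots,L\}$, as follows. Symbols with $f_k>t$ get the top ranks, a larger $f_k$ ranking higher. The other symbols are ranked by their last occurrence in $u_1,\dots,u_t$, a later one ranking higher.

Let $\varphi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and strictly increasing on $[0,1]$. For constants $a_k$ and $M_t>0$ put
\[
w_k(x)=a_k+\sum_{t=1}^N M_t\,\pi_t(k)\,\varphi(x-t+1),\qquad 0\leq x\leq N.
\]
Suppose $f_k<f_l$. Then $w_l-w_k$ is strictly increasing on $[0,f_l]$. On each later interval $[t-1,t]$ it strictly increases or strictly decreases, according as $l$ or $k$ occurred last in $u_1,\dots,u_t$. The restriction of the sequence to $\{k,l\}$ has at most $r+1$ runs, and only the third and later runs change the direction. So $w_l-w_k$ has at most $r$ strictly monotone pieces, and takes each value at most $r$ times.

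We choose the constants inductively, starting from $M_1=1$ and $a_{u_1}=0$. For $t\geq2$ let $O=\{u_1,\dots,u_{t-1}\}$ and take
\[
M_t>1+\max_{k,l\in O}\big(w_k(t-1)-w_l(t-1)\big).
\]
If $u_t\in O$, it has the top rank in $O$, so it is the unique maximizer in $O$ at $x=t$. If $u_t\notin O$, let $k$ be a maximizer in $O$ at $x=t$, and choose $a_{u_t}$ so that $w_{u_t}(t)=w_k(t)+1$. The difference $w_{u_t}-w_k$ increases on $[0,t]$ and gains at least $M_t>1$ on $[t-1,t]$, so it is negative on $[0,t-1]$. Thus no symbol is a maximizer at an integer before its first occurrence. It follows that $u_t$ is the unique maximizer of $w_k(t)$ over all $k$.

The sequence of maximizers on $[1,N]$ is a DS sequence of order $r$ containing $u_1,\dots,u_N$ as a subsequence. Since the latter has maximum weight, the two are equal. Let $1=x_0<\dots<x_N=N$ be the points that delimit its pieces. Choose a smooth strictly increasing map $\psi:\Theta\to[0,N]$ that sends $J=[\theta_{up}-W,\theta_{up}]$ onto $[1,N]$, so that $\psi^{-1}([x_{t-1},x_t])$ has length $2m_{u_t}W/W_r<2m_{u_t}$. Let $e_k$ be polynomials with $e_k(s_l)=1$ for $l=k$ and $0$ otherwise, and set
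\[
F(\theta,s)=\sum_k w_k(\psi(\theta))\,e_k(s)+A(e^{\theta}+e^{s}).
\]
This budget is $r$-crossing. For large $A$ it satisfies the stated inequalities on the compact rectangle of demands and qualities. Lemma~\ref{lem_rigid}, applied to the functions $w_k\circ\psi$, completes the proof.\qed

\section{Target profits with piecewise linear budgets}\label{sec_lin}
We say that $F$ \emph{has $q$ pieces} if each $v_k$ is piecewise linear with at most $q$ linear pieces. We fix the following version of the inverse Ackermann function; the usual versions agree with it up to an additive constant. Let $E_0(x)=2^x$, let $E_{j+1}(x)$ be the $x$-fold iterate of $E_j$ applied to $x$, and let $\alpha(n)=\min\{j\geq1:E_j(j)\geq n\}$.

\begin{Theorem}\label{thm_lin}
$(a)$ Let $F$ have $q$ pieces. Put $W=16L\max_km_k$ if $q\leq2$, and $W=2\lambda_3(qL)\max_km_k$ if $q\geq3$. If $W\leq\Delta$ and $v_k(\theta_{up}-W)\geq c_k$ for all $k$, then $(\mathbf b,\mathbf m)$ is achievable.

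\noindent$(b)$ There is an absolute constant $\kappa$ with the following property. For every $L\geq2$ there is a budget with three pieces, concave in $\theta$ and larger than any given constant, for which no prices satisfy \emph{(IC)} when
\[
\min_k m_k\geq\frac{\kappa\Delta}{L\alpha(L)}.
\]
\end{Theorem}

Suppose again that all users can afford the target prices. By~(\ref{lam}), the best guaranteed common margin is $\Theta(\Delta/(L\alpha(L)))$ for every fixed $q\geq3$. For $q\leq2$ it is $\Theta(\Delta/L)$, since the budget $\theta s$ already requires $2mL\leq\Delta$.

For Theorem~\ref{thm_cross}$(b)$ we could adjust the lengths of the pieces by a change of variable. That would destroy linearity here, so we need an envelope of segments that is evenly spaced from the start.

\begin{Theorem}\label{thm_seg}
There is an absolute constant $c>0$ such that for every $n\geq2$ there are $n$ non-vertical segments in the plane and an integer $N\geq\max\{n,\,c\,n\alpha(n)\}$ with the following property. Over each $x\in\{0,1,\dots,N-1\}$ there is a unique lowest segment, and the lowest segments over consecutive integers are different.
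\end{Theorem}
The order $n\alpha(n)$ is optimal, since $N\leq\lambda_3(n)$.

\subsection*{Proof of Theorem~\ref{thm_lin}}
$(a)$ Let $J=[\theta_{up}-W,\theta_{up}]$. For a dense set of $p$, no linear piece of $v_k-p_k$ is collinear with a piece of $v_l-p_l$ for $l\neq k$. Fix such a $p$. Two segments cannot give an alternation of length five on the upper envelope. Indeed, both would be defined at the three middle points, and their difference would change sign twice. So the upper envelope on $J$ has at most $\lambda_3(qL)$ pieces.

If $q\leq2$, split each graph over $J$ into a left segment and a right segment. The right segments end at the same abscissa, so they cannot give an alternation of length four. Their envelope thus has at most $2L-1$ pieces, and the same holds for the left segments. The two envelopes cut $J$ into at most $4L$ intervals, on each of which at most two linear functions compete. This gives at most $8L$ pieces.

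In both cases some piece has length at least $2\max_km_k$, and Lemma~\ref{lem_kkm} applies.

$(b)$ Take the segments of Theorem~\ref{thm_seg} with $n=L$, and rescale demands so that $\Theta=[0,N-1]$. Let the $k$-th segment be the graph of the affine function $\ell_k$ over the closed interval $J_k$. Put
\[
w_k(x)=-\ell_k(x)-A\operatorname{dist}(x,J_k).
\]
This function is concave and has at most three pieces. For large $A$, the unique maximizer of $w_k(x)$ at an integer $x\in\Theta$ is the index of the lowest segment. A closed interval of length $2$ in $\Theta$ contains two consecutive integers, so no $w_k$ is maximal throughout it.

Let $v_k(x)=w_k(x)+A'x+A''k$. For large $A'$ and $A''$ this is strictly increasing in $x$ and $k$, and as large as we like. Interpolate linearly in $s$ to obtain $F$. By Lemma~\ref{lem_rigid}, (IC) is infeasible when all $m_k\geq1$. In the original units this bound is $\Delta/(N-1)\leq2\Delta/(cL\alpha(L))$.\qed

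\subsection*{Proof of Theorem~\ref{thm_seg}}
We repeatedly place two copies of an arrangement side by side, tilting the left copy down and the right copy up. The slope of a randomly chosen line then performs a random walk. A line whose slope is near zero can be made lowest at one more integer, at the right end. It must be rotated slightly for this, and we have to show that the rotations rarely spoil what has been built.

\medskip\noindent\textbf{Configurations.}
A \emph{configuration} consists of an integer $P\geq1$, a function $h:\{0,\dots,P-1\}\to\mathbb Q$, and a finite family of lines, viewed as affine functions with rational coefficients. Each line is \emph{live} or \emph{retired}. Each integer $0\leq x<P$ is \emph{owned} by one line, every line owns some integer, and consecutive integers have different owners. For all lines $\ell$ and integers $0\leq x<P$ we require:
\begin{itemize}
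\item[(C1)] If $\ell$ owns $x$, then $\ell(x)\leq h(x)<0$.
\item[(C2)] If $\ell$ does not own $x$ but owns integers on both sides of $x$, then $\ell(x)>h(x)$.
\item[(C3)] If $\ell$ is live, then $\ell(P)>0$, and $\ell(x)>h(x)$ for all $x$ after the last integer that $\ell$ owns.
\end{itemize}
Live lines have positive slope. Restrict each line to the interval between its first and last owned integers, extended by $1/3$ at both ends. By (C1) and (C2), the owner of $x$ is then the unique lowest segment over $x$. So we want a configuration in which the average line owns many integers. The \emph{size} of a configuration is the number of bits needed to list its data. It is at least the number of lines.

The \emph{pivot} of a live line $\ell$ is the point $(x_0,\ell(x_0))$, where $x_0$ is the last integer it owns. To \emph{raise} $\ell$ by $d\geq0$ is to rotate it about its pivot so that its slope grows by $d$. The \emph{slack} of $\ell$ is the minimum of $(\ell(x)-h(x))/(x_0-x)$ over the integers $x$ in (C2), and is $\infty$ if there are none. The slack is positive. Raising $\ell$ by $d$ less than its slack preserves (C1)--(C3), reduces its slack by $d$, and affects no other line. Adding one affine function to $h$ and to all lines changes no slack.

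For $\eta>0$, call a live line with slope $Z$ and slack $\sigma$ \emph{$\eta$-eligible} if $Z\leq\eta$ and $\sigma>2\eta-Z$.

\begin{Lemma}[Doubling]\label{lem_double}
Take a configuration, a rational amplitude $\eta>0$, and any set of $\eta$-eligible lines, called \emph{selected}. There is a new configuration whose lines are a left child and a right child of each old line. Children of retired lines are retired. For a live line with slope $Z$ and slack $\sigma$, put $d=\max\{2\eta-Z,0\}$. Then:
\begin{itemize}
\item[$(i)$] Its right child is live, with slope $Z+\eta$ and slack $\sigma$.
\item[$(ii)$] If it is not selected and $d<\sigma$, its left child is live, with slope $Z-\eta+d$ and slack $\sigma-d$. If $d\geq\sigma$, its left child is retired.
\item[$(iii)$] If it is selected, its left child is live, has slope less than $\eta$, and owns one more integer than its parent. We call this child \emph{promoted}.
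\end{itemize}
Every other child owns as many integers as its parent. The new size is bounded by a fixed polynomial in the old size and the bit length of $\eta$.
\end{Lemma}
\noindent\emph{Proof.}
We arrange the lines first and apply a shear at the end. The old lines serve as left children. Raise each unselected live one by $d$ if $d<\sigma$, and retire it otherwise. The right child of an old line $\ell$ is $\ell(x-P)+2\eta(x-P)$, and it owns the translates by $P$ of the integers that $\ell$ owns. Put $h(x)=h(x-P)+2\eta(x-P)$ for $P\leq x<2P$.

Choose $\gamma>0$ smaller than $\ell(P)$ for every old live line $\ell$, and let
\[
G(x)=\gamma+2\eta(x-P).
\]
Then $h<G$ at the integers of $[P,2P)$. The unselected live left children exceed $G$ on $[P,\infty)$, and the live right children exceed $G$ on $[2P,\infty)$.

Let $\mu$ be the number of selected lines. We give their left children the new integers $z_j=2P+j-1$, for $1\leq j\leq\mu$. All raising in this step is about the old pivots. Call a point \emph{generic} if it is not collinear with two of these pivots, and take $\gamma$ so that $Q_1=(2P,G(2P))$ is generic.

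A selected line has slope at most $\eta$, and its pivot $(x_0,y_0)$ has $x_0\geq0$ and $y_0<0$. So its value at $2P$ is less than $2\eta P<G(2P)$. Raise every selected line until it passes through $Q_1$. Each now has slope greater than $\eta$. Each exceeds $G$ at $P$ and meets $G$ at $2P$, so it exceeds $G$ on $[P,2P)$ and has slope less than $2\eta$.

Suppose the selected lines not yet assigned an integer all pass through a generic point $Q_j=(z_j,y_j)$. Their slopes are distinct. Assign $z_j$ to the steepest one, call it $\ell_j$, and set $h(z_j)=y_j$. If $j<\mu$, choose a generic point $Q_{j+1}=(z_{j+1},y_{j+1})$ strictly below $\ell_j$ and strictly above the other unassigned lines. Raise those lines until they pass through $Q_{j+1}$, and continue.

For $i>j$ we have $\ell_i(z_j)>y_j$, because $\ell_i$ was raised after passing through $Q_j$. The difference $\ell_{i+1}-\ell_i$ is positive at $z_i$ and negative at $z_{i+1}$. Hence the slopes of $\ell_1,\dots,\ell_\mu$ decrease, and for $i<j$
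\[
\ell_i(z_j)>\ell_{i+1}(z_j)>\dots>\ell_j(z_j)=y_j .
\]
All these slopes therefore lie in $(\eta,2\eta)$, so by eligibility no line was raised by as much as its slack. Also $y_j\leq\ell_1(z_j)\leq G(z_j)$. Put $P'=2P+\mu$. We have now verified (C1)--(C3) on $\{0,\dots,P'-1\}$, except for the conditions $h<0$ and $\ell(P')>0$. Consecutive owners differ, since $2P-1$ is owned by a right child and the integers $P-1,z_1,\dots,z_\mu$ by left children.

Now subtract $\eta x$ from $h$ and from all lines. The slopes become those claimed. We have $h(x)<0$ for $x<2P$, and $h(z_j)\leq\gamma+\eta(j-1)$ with equality for $j=1$. Every live line other than the $\ell_i$ has value greater than $\gamma+\eta\mu$ at $P'$. Each $\ell_i$ has positive slope, so $\ell_i(P')>\ell_i(z_j)\geq h(z_j)$ for all $j$, and in particular $\ell_i(P')>\gamma$. Thus every live line has value greater than $\max h$ at $P'$. Subtracting a suitable constant from $h$ and from all lines gives the two remaining conditions.

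Finally, fix the ownership just constructed. Regard the slopes of the $\ell_i$, the heights $y_j$ and the last constant as unknowns. Conditions (C1)--(C3) and the slope bound in $(iii)$ form a feasible system of weak and strict linear inequalities of polynomial bit length. Such a system has a rational solution of polynomial bit length~\cite[Chapter~10]{schr}, and we use that solution.\qed

A promoted line has a new pivot, and its slack may be tiny. So we must finish with it, using much smaller amplitudes, before we return to the other lines. The next lemma organizes this recursion. Fix an integer $K\geq1$ and put $\rho_k=(48K)^k$.

\begin{Lemma}[Recursion]\label{lem_rec}
For $0\leq k\leq K$ there is a procedure $\mathsf{Extend}_k$ with the following properties. Its input is a configuration, a rational $a>0$, and a set $\mathcal M$ of live lines of slope at most $a$. It performs finitely many doublings, with amplitudes $\eta_1,\eta_2,\dots$, such that:
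\begin{itemize}
\item[$(i)$] $\eta_t\leq a$ for all $t$, and $\sum_t\eta_t^2\leq\rho_k^2a^2$.
\item[$(ii)$] Only descendants of lines in $\mathcal M$ are ever selected.
\item[$(iii)$] For each $\ell\in\mathcal M$, a fraction at least $1-k/(2K)$ of its final descendants own at least $k$ more integers than $\ell$.
\end{itemize}
\end{Lemma}
\noindent\emph{Proof.}
$\mathsf{Extend}_0$ does nothing. For $k\geq1$, let $\delta$ be the minimum of $a$ and the slacks of the lines in $\mathcal M$. Put
\begin{equation}\label{par}
\begin{gathered}
\rho=\rho_{k-1},\qquad R=8\rho,\qquad D=\big\lceil80K\rho\,2^Ra/\delta\big\rceil,\\
\eta=a/D,\qquad T=(16KD)^2.
\end{gathered}
\end{equation}
The procedure runs $T$ rounds, each with three stages.
\begin{enumerate}
\item Perform $R-1$ \emph{plain} doublings, with amplitude $\eta$ and nothing selected.
\item Perform a \emph{checkpoint} doubling with amplitude $\eta$. Select all $\eta$-eligible waiting lines. A line is \emph{waiting} if it descends from $\mathcal M$ but not from a line promoted at an earlier checkpoint of this call.
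\item Call $\mathsf{Extend}_{k-1}$ on the lines just promoted, with slope bound $\eta$.
\end{enumerate}
Property $(ii)$ is clear, and all amplitudes are at most $\eta$. The squared amplitudes in one round sum to at most $(R+\rho^2)\eta^2\leq9\rho^2\eta^2$. Since $9T\rho^2\eta^2=\rho_k^2a^2$, property $(i)$ holds.

\smallskip\emph{The walk.}
Fix $\ell\in\mathcal M$ and number all the doublings, including those in recursive calls, by $t=1,2,\dots$. Choose a uniformly random descendant of $\ell$ by independent fair signs $\xi_t$, where $-1$ means the left child. The amplitudes $\eta_t$ do not depend on these signs. Let $Z_0$ be the slope of $\ell$, and define
\[
S_t=\sum_{i\leq t}\eta_i\xi_i,\qquad Z_t=\max\{Z_{t-1}+\eta_t\xi_t,\ \eta_t\},\qquad d_t=Z_t-Z_{t-1}-\eta_t\xi_t .
\]
Then $0\leq d_t\leq2\eta$, and $d_t>0$ implies $Z_t=\eta_t\leq\eta$. Also $d_t=\max\{2\eta_t-Z_{t-1},0\}$ if $\xi_t=-1$, and $d_t=0$ otherwise.

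Let $t_1<\dots<t_T$ be the checkpoints of this call. Call $t_i$ a \emph{success} if $Z_{t_i-1}\leq\eta$ and $\xi_{t_i}=-1$. Let $\tau$ be the first success, or $t_T$ if there is none, and put $Y=\sum_{t\leq\tau}d_t$.

Suppose $Y<\delta$. Waiting lines are not selected in the recursive calls. So Lemma~\ref{lem_double} and induction on $t$ show that, for $t<\tau$, our descendant is live and waiting, with slope $Z_t$ and slack at least $\delta-\sum_{i\leq t}d_i$. If $\tau$ is a success, the line is eligible at that checkpoint and our descendant is promoted. We claim that
\begin{equation}\label{two}
\Pr(Y\geq\delta)\leq\frac1{4K}\qquad\text{and}\qquad\Pr(Y<\delta\text{ and no success})\leq\frac1{4K}.
\end{equation}
Given this, our descendant is promoted at a checkpoint with probability at least $1-1/(2K)$. The recursive call that follows gains it $k-1$ further integers, with conditional probability at least $1-(k-1)/(2K)$. This proves $(iii)$.

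\smallskip\emph{The first bound in~(\ref{two}).}
Let \emph{epoch} $i$ be the set of times $t_{i-1}\leq t<t_i$, where $t_0=1$. Let $B_i$ be the event that none of $t_1,\dots,t_{i-1}$ is a success and that $d_t>0$ for some $t$ in epoch $i$. On $B_i$, let $u$ be the first such time and condition on $\xi_1,\dots,\xi_u$; these signs determine that $B_i$ occurs. In this paragraph and the next, probabilities and expectations are conditional. For $w\geq u$,
\[
\sum_{u<t\leq w}d_t\leq\eta+\max_{u\leq t\leq w}|S_t-S_u|.
\]
Indeed, if $t$ is the last time in $[u,w]$ with $d_t>0$, the sum equals $Z_t-Z_u-(S_t-S_u)$, and $Z_t\leq\eta$. Doob's $L^2$ inequality now gives
\begin{equation}\label{doob}
\mathbb E\sum_{u<t\leq w}d_t\leq\eta+2\Big(\sum_{u<t\leq w}\eta_t^2\Big)^{1/2}.
\end{equation}
Including $d_u$, the expected sum of the $d_t$ over epoch $i$ is at most $3\eta+6\rho\eta\leq9\rho\eta$.

Next we show that $t_i$ is a success with probability at least $2^{-R-1}$. If $u$ is one of the $R-1$ plain doublings before $t_i$, then $Z_u=\eta$, and it suffices that all later signs up to $t_i$ equal $-1$. Otherwise let $w=t_i-R\geq u$. The times in $(u,w]$ belong to one recursive call, so by~(\ref{doob})
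\[
\mathbb EZ_w\leq\eta+(\eta+2\rho\eta)\leq R\eta/2 .
\]
Hence $Z_w\leq R\eta$ with probability at least $1/2$. If so, $R$ further signs equal to $-1$ give $Z_{t_i-1}=\eta$ and a success.

The events that the first success is $t_i$ are disjoint, so $\sum_i\Pr(B_i)\leq2^{R+1}$. Every $t<\tau$ with $d_t>0$ lies in an epoch $i$ for which $B_i$ occurs. Adding the term $d_\tau$ and using~(\ref{par}), we get
\[
\mathbb EY\leq2^{R+1}\cdot9\rho\eta+2\eta\leq20\rho\,2^R\eta\leq\frac{\delta}{4K}.
\]
Markov's inequality gives the first bound.

\smallskip\emph{The second bound in~(\ref{two}).}
If there is no success and $Y<\delta\leq a$, then $S_t=Z_t-Z_0-\sum_{i\leq t}d_i>-2a$ for all $t\leq t_T$. Let $H$ be the event that $S_t\leq-2a$ for some $t\leq t_T$. At the first such time $S_t>-3a$, so symmetry of the later signs gives $\Pr(S_{t_T}<-3a)\leq\Pr(H)/2$. Therefore
\[
1-\Pr(H)\leq\Pr(|S_{t_T}|\leq3a).
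\]
Condition on all signs except those at the $T$ checkpoints. Then $S_{t_T}$ takes values in a progression with difference $2\eta$, each with probability at most $T^{-1/2}$. So the last probability is at most $(3D+1)/(16KD)\leq1/(4K)$.\qed

\noindent\textbf{Counting the lines.}
Start with $P=1$, $h(0)=-1$ and the single live line $2x-1$. Run $\mathsf{Extend}_K$ on this line with $a=2$. We obtain a configuration with some number $n_K$ of lines, at least half of which own at least $K+1$ integers. It remains to bound $n_K$.

Let $x_K=80K\rho_K2^{8\rho_K}+\kappa_1$, where $\kappa_1$ is a large absolute constant. We claim that if the input configuration and $a$ have bit length at most an integer $x\geq x_K$, then the output of $\mathsf{Extend}_k$ has size at most $E_{2k}(x)$.

This is clear for $k=0$. For $k\geq1$, each finite slack is a positive rational of bit length $x^{O(1)}$. By~(\ref{par}), the numbers $D$, $T$ and $\eta$ also have bit length $x^{O(1)}$, with an absolute exponent. So $y=E_0(E_0(x))$ bounds the input size, the bit length of $\eta$, and the number $T(R+1)$ of doublings and recursive calls that the procedure makes directly. By Lemma~\ref{lem_double} and induction, each of these turns a size bound $y'\geq y$ into a bound $E_{2k-2}(y')$. The final size is thus at most
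\[
E_{2k-1}(y)\leq E_{2k-1}(E_{2k-1}(E_{2k-1}(x)))\leq E_{2k}(x),
\]
as claimed. Since $E_1(x)$ is at least a tower of $x$ twos, $x_K\leq E_1(K+\kappa_2)$ for an absolute integer $\kappa_2\geq1$. Hence
\[
n_K\leq E_{2K}(E_1(K+\kappa_2))\leq E_{2K+1}(K+\kappa_2)\leq E_{2K+\kappa_2}(2K+\kappa_2).
\]

Given $n$, put $K=\lfloor(\alpha(n)-\kappa_2-1)/2\rfloor$. If $K<1$, then $\alpha(n)$ is bounded, and $n$ short segments, one over each integer, suffice. Otherwise $2K+\kappa_2<\alpha(n)$, so $n_K<n$. Place $\lfloor n/n_K\rfloor$ copies of our segments side by side, which uses at least $n/2$ segments. Put each remaining segment over one further integer. This gives $N\geq n+Kn/4=\Omega(n\alpha(n))$.\qed

\section{Conclusion and future work}
We have found the worst-case satisfaction margin exactly for $r$-crossing budgets, and up to a constant factor for budgets with a fixed number of linear pieces. Three crossings, or three linear pieces, are enough to rule out a guarantee of order $\Delta/L$.

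Two questions remain. Budgets that are polynomials of degree at most $r$ in $\theta$, with nonconstant differences, are $r$-crossing. So Theorem~\ref{thm_cross}$(a)$ applies to them, but we do not know whether it gives the right order for $r\geq3$. Also, our prices come from the KKM lemma, and we have not determined the cost of computing them.

\end{document}
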